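# How Deep Must Node-Wise Degree Correction Be? A Sharp Threshold for ASCENT on Sparse Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASCENT is a recent spectral clustering method that regularizes each node by its own correction, obtained from $L$ rounds of mean aggregation of the degrees. It is vanilla spectral clustering at $L=0$ and uses a constant correction as $L\to\infty$. We ask how large $L$ must be before the correction regularizes the graph. For sparse inhomogeneous random graphs with $N$ nodes and smallest expected degree $d\to\infty$, we give two-sided bounds on the noise of the ASCENT Laplacian on the giant component, at all depths simultaneously. They yield a sharp critical depth. (i) A fixed depth $L$ gives concentration above $d=\ln N/(L+2)$ and not below. (ii) For $d=o(\ln N/\ln\ln N)$, the critical depth is asymptotic to $3\ln^2N/(4d^2\ln d)$. Above the critical depth, ASCENT is consistent for assortative degree-corrected block models. Below it, when expected degrees are equal and $o(\ln N)$, the leading eigenvectors are asymptotically constant outside $o(N)$ nodes.

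## 1. Introduction

Degree-corrected spectral clustering (DCSC) adds a constant $\tau$ to every degree before normalizing the adjacency matrix [2, 3]. This keeps small sets of low-degree nodes from capturing the leading eigenvectors [7].

Li et al. [1] proposed ASCENT, which replaces the constant by a local average of degrees computed in $L$ rounds. They tune $L$ empirically. Their choices are $L\le7$ on graphs with up to about $10^5$ nodes, and $L\in\{50,60\}$ on graphs with millions of nodes.

A local average has a weakness that a constant does not have. The nodes most in need of correction lie deep inside low-degree regions, where the local average is itself small. We determine how many rounds overcome this.

**Related Analysis of Sparse Laplacians.** The concentration results known to us cover only the two ends of the family (Table 1).

*Table 1. Concentration results and the comparison to ours.*

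| | Corresponding depth | Result |
|---|---|---|
| Hoffman et al. [4] | $L=0$ | Threshold $d=\frac12\ln N$ on the Erdős–Rényi giant component |
| Le et al. [5], Chen et al. [6] | $L=\infty$ (constant $\tau$) | Upper bound $O(d^{-1/2})$ for $\tau\asymp d$ |
| **Ours** | **Every $L$** | **Two-sided bounds and a sharp critical depth** |

**Present Analysis & Extension.** We show that the noise is governed by the probability that a random walk escapes unusually early from a dangling tree. This lets us answer three questions.

- **Q1**: At which depth does node-wise correction start to regularize?
- **Q2**: How much sparsity can a fixed number of rounds tolerate?
- **Q3**: How does an early stage compare with the over-smoothed limit?

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 answers Q1–Q3, Section 5 treats clustering quality, and Section 6 lists limitations. The longer proofs are in the appendices.

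## 2. Related Work

### 2.1 Low-Degree Obstructions

Zhang and Rohe [7] explained constant regularization through dangling sets. Ducatez and Rivier [9] related the gap of the unnormalized Laplacian to embedded trees. Fountoulakis and Reed [8] showed that long induced paths force a mixing time of order $(\ln N/d)^2$ in sufficiently sparse graphs. Our critical depth is smaller than this by a factor of order $\ln d$, so it is not a mixing time.

Other matrices, such as the Bethe Hessian, reach the Kesten–Stigum threshold at bounded degree [10]. We make no claim of a better detection threshold.

### 2.2 Iterated Mean Aggregation

Hazra et al. [11] studied the limiting empirical distribution of degrees averaged along random walks. Keriven [12] and Wu et al. [13] analyzed finite-depth smoothing of node features. These works concern typical nodes or denser graphs, whereas our problem is decided by the worst node of a sparse graph.

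We borrow several techniques. The counting in Lemma 3.3 sharpens that of [8], and the comparison with row norms is in the spirit of Seginer [16]. We also use level-set growth as in [14], successive walks on a gradually revealed graph as in [15], Cramér's change of measure, and the $K$Means argument of [17].

## 3. Problem Statements & Preliminaries

Let $G$ have node set $V=[N]$, adjacency matrix $\mathbf A$, degrees $d_i$ and degree matrix $\mathbf D$. Put $\hat d_i:=d_i+1$ and $\mathbf P:=(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I)$. For a fixed $\theta>0$, ASCENT forms
$$\boldsymbol\tau^{(L)}:=\mathbf P^L(d_i)_{i\in V},\qquad w_i:=d_i+\theta\tau_i^{(L)},\qquad \mathbf L_\tau:=\mathbf W^{-1/2}\mathbf A\mathbf W^{-1/2},$$
where $\mathbf W:=\operatorname{diag}(w_i)$. From the $K+1$ largest eigenvalues and their unit eigenvectors, it builds $\mathbf F:=[\lambda_1\mathbf u_1,\dots,\lambda_{K+1}\mathbf u_{K+1}]$. It then normalizes the rows of $\mathbf F$ and applies $K$Means.

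Aggregation cannot cross components, so we run ASCENT on the largest component $V_*$.

Let $(X_s)$ be the walk with kernel $\mathbf P$. Given $G$, its law and expectation from $v$ are $\Pr_v$ and $\mathrm E_v$. Then $\tau_v^{(L)}=\mathrm E_v\,d_{X_L}$. Hence $\min_{v\in V_*}\tau^{(L)}_v$ is at least $1$ and is nondecreasing in $L$.

**Definition 3.1 (Model).** Edges appear independently, with probabilities given by the off-diagonal entries of a symmetric matrix $\mathcal A=(p_{ij})$. Let $d:=\min_i\sum_jp_{ij}$. We assume that

- (i) $d\to\infty$, arbitrarily slowly, and $d=O(\ln N)$;
- (ii) $d/(\kappa N)\le p_{ij}\le\kappa d/N$ for all $i,j$ and a constant $\kappa\ge1$;
- (iii) for each fixed $\eta>0$, $\Omega(N)$ rows of $\mathcal A$ have sum at most $(1+\eta)d$.

This includes Erdős–Rényi graphs and block models with fixed positive proportions and fixed ratios between edge probabilities.

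**Definition 3.2 (Noise).** With all matrices restricted to $V_*$, the **signal** is $\mathcal L:=\mathbf W^{-1/2}\mathcal A\mathbf W^{-1/2}$. The **noise** is the spectral norm $\mathcal E_L:=\|\mathbf L_\tau-\mathcal L\|$.

We use the scales
$$\ell:=\ln N/d,\qquad H:=\lceil\ln^2N\rceil,\qquad M:=\lceil\ln^6N\rceil .$$
Positive constants $c,C$ may change from line to line. They depend only on fixed parameters, never on $N$ or $L$. We take $N$ large, and "whp" means with probability $1-o(1)$.

Let $\Gamma(U)$ be the set of nodes outside $U$ with a neighbor in $U$. For a parameter $\delta$, a connected set $U$ is **thin** if $|U|\le M$ and $|\Gamma(U)|<\delta d|U|$.

**Lemma 3.3.** *For $\eta\in(0,1)$ there is $\delta\in(0,1/2)$ such that whp:*

- *(a) every thin set induces a tree with fewer than $(1+\eta)\ell$ nodes;*
- *(b) every node has fewer than $12\ell$ neighbors of degree below $d/2$;*
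- *(c) the set $Z:=\{i:d_i\notin[d/2,2\kappa d]\}$ satisfies $\sum_{i\in Z}\hat d_i^{\,2}\le Ne^{-cd}$;*
- *(d) every set of $s\le N/d^3$ nodes spans at most $2s$ edges;*
- *(e) $|V_*|\ge N-N/\sqrt d$, and all degrees are at most $\ln^2N$.*

*Moreover, after deleting a fixed set of at most $M+1$ nodes, a given node lies in a thin set of the remaining graph with probability at most $e^{-d/2}$.*

Appendix A gives the proof. We also use two published results.

- **(F1)** [5, Theorem 2.1]. Whp, the following holds for every set of at most $10N/(\kappa d)$ nodes. If deleting their edges leaves a matrix $\mathbf A'$ with maximum degree $d'$, then $\|\mathbf A'-\mathbb E\mathbf A\|\le C(\sqrt{\kappa d}+\sqrt{d'})$.
- **(F2)** [18]. If a Markov kernel $\mathbf Q$ is reversible for a finite measure $\pi$, then $\|\sup_{s\ge0}\mathbf Q^sf\|_{L^2(\pi)}\le C\|f\|_{L^2(\pi)}$ for all $f\ge0$, with an absolute constant $C$.

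## 4. Proposed Analysis of Node-Wise Correction: A Random-Walk View

### 4.1 Noise at Every Depth

Along a path, the walk makes uniform steps in $\{-1,0,1\}$. Their cumulant generating function and rate function are
$$\psi(\lambda):=\ln\frac{1+2\cosh\lambda}3,\qquad I(a):=\sup_{\lambda\ge0}\,[\lambda a-\psi(\lambda)].$$
We have $I(a)=\infty$ for $a>1$. The function $\psi''=(4+2\cosh\lambda)/(1+2\cosh\lambda)^2$ decreases on $[0,\infty)$, so $I'=(\psi')^{-1}$ is convex with $I'(0)=0$. Consequently,
$$I(a)/a^2\ \text{ increases from }3/4\text{ to }\ln3\text{ on }(0,1].\tag{1}$$
In particular, $uI(x/u)$ is nondecreasing in $x$ and nonincreasing in $u$. Define
$$J_L(x):=(L+2)\,I\Big(\frac x{L+2}\Big),\qquad t_L(x):=1+de^{-J_L(x)},$$
$$\Psi_L(x):=\frac1{\sqrt d}+\frac{\sqrt{\min\{x,t_L(x)\}}}{t_L(x)}.$$
Informally, $t_L(x)$ is the correction that reaches the end of a dangling path with $x$ nodes.

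The first step reduces the noise to the largest row norm $\rho_L$ of $\mathbf L_\tau$, where
$$\rho_L^2:=\max_{j\in V_*}\sum_{i\sim j}\frac1{w_iw_j}.$$

**Lemma 4.1.** *Whp, for all $L$, we have $\rho_L\ge cd^{-1/2}$ and $\rho_L/2\le\mathcal E_L\le C\rho_L$. Moreover, all but $Ne^{-cd}$ nodes of $V_*$ satisfy $d/2\le w_i\le Cd$.*

The proof is in Appendix B. The next lemma holds in every graph. It says that, on the exponential scale, no tree is harder to leave than a path of the same size.

**Lemma 4.2.** *Let $S$ induce a tree with $\Gamma(S)\ne\emptyset$, and let $T_S$ be the exit time from $S$. For $v\in S$, $\eta\in(0,1)$ and every integer $n\ge1$,*
$$\Pr\nolimits_v(T_S\le n)\ge\frac\eta4\,e^{-2/\eta^2}\exp\Big[-nI\Big(\frac{(1+\eta)^2|S|}n\Big)\Big].$$

The idea is to tilt only the steps along one path to the exit (Appendix C).

Escape alone is not enough, because the walk must sit at a high-degree node at exactly time $L$. For this we use the randomness of the unexplored graph.

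**Lemma 4.3.** *Fix $R\subset V$ with $|R|\le M$, and condition on all edges and non-edges touching $R$. Suppose that at most $M^2$ edges touch $R$, and that $y\notin R$ has at most two neighbors in $R$. Start the walk at $y$, and fix $1\le s\le H$. With probability at least $1-C/d$ over the remaining edges and the walk, it avoids $R\cup\{y\}$ at times $1,\dots,H$ and satisfies $d_{X_s}\ge d/2$.*

Appendix D gives the proof. Combining the two lemmas in Appendix E controls the correction at every node.

**Theorem 4.4.** *For $\varepsilon\in(0,1)$ there is a constant $\ell_0$ such that, if $\ell\ge\ell_0$, then whp*
$$\tau_v^{(L)}\ge c\,t_L((1+\varepsilon)\ell)\qquad\text{for all }v\in V_*\text{ and }L\ge0.$$

For the converse we exhibit the obstructions. An **$(m,b)$-broom** is an induced tree consisting of a path $x_1,\dots,x_m$ and $b$ leaves attached to $x_1$. Its only edge to the rest of the graph joins $x_m$ to a node $x_{m+1}$.

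**Lemma 4.5.** *Fix $\eta\in(0,1)$. Let $m\ge1$, $1\le b\le d$ and $m+b\le(1-\eta)\ell$. With probability at least $1-C/d$, $V_*$ contains at least $N^{\eta^2}/2$ disjoint, mutually non-adjacent $(m,b)$-brooms in which*
$$\tau^{(L)}_{x_j}\le b+1+6\kappa d\,e^{-J_L(m+1-j)}\qquad(1\le j\le m,\ 0\le L\le H).$$
*Their leaves satisfy the same bound as $x_1$.*

The proof is in Appendix F. These results give our main theorem, proved in Appendix G.

**Theorem 4.6 (Main Theoretical Result).** *Fix $\varepsilon\in(0,1)$ and $\theta>0$. Under Definition 3.1, whp and simultaneously for all $L\ge0$,*
$$c\,\Psi_L\Big((1-\varepsilon)\frac{\ln N}d\Big)\ \le\ \mathcal E_L\ \le\ C\,\Psi_L\Big((1+\varepsilon)\frac{\ln N}d\Big).$$

Since the bounds are simultaneous, they also apply when $L$ is tuned on the observed graph.

### 4.2 The Critical Depth

Define
$$L_*:=\min\{u\ge\ell:\ uI(\ell/u)\le\ln d\}.$$
This does not depend on $\theta$. By (1), it has a ballistic and a diffusive regime:
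$$L_*=\frac{\ln N}d\quad\text{if }\ell\le\log_3d,\qquad\qquad L_*\sim\frac{3\ln^2N}{4d^2\ln d}\quad\text{if }\ell/\ln d\to\infty.$$
The crossover occurs at $d\asymp\ln N/\ln\ln N$. The following remark answers **Q1**.

**Remark 4.7.** *Fix $\varepsilon\in(0,1)$. Whp, $\mathcal E_L\le d^{-c}$ whenever $L+2\ge(1+\varepsilon)L_*$, and $\mathcal E_L\ge c$ whenever $L+2\le(1-\varepsilon)L_*$.*

*Proof.* Apply Theorem 4.6 with $\eta:=\varepsilon/4$ in place of $\varepsilon$. In the first case, (1) gives
$$J_L((1+\eta)\ell)\le\frac{(1+\eta)^2}{1+\varepsilon}\ln d.$$
Thus $t_L((1+\eta)\ell)\ge d^c$, and we use $\Psi_L\le d^{-1/2}+t_L^{-1/2}$.

In the second case, if $L_*=\ell$ then $J_L((1-\eta)\ell)=\infty$. Otherwise $L_*I(\ell/L_*)=\ln d$, and (1) gives $J_L((1-\eta)\ell)\ge\frac{(1-\eta)^2}{1-\varepsilon}\ln d$. Either way,
$$de^{-J_L((1-\eta)\ell)}\le d^{-c}.\tag{2}$$
Since $\ell\ge c$, we obtain $\Psi_L((1-\eta)\ell)\ge c$. ∎

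The answer to **Q2** is a harmonic sequence of thresholds. Its first term is the threshold $\frac12\ln N$ of [4].

**Remark 4.8.** *Fix $L$ and $\varepsilon\in(0,1)$. Whp, $\mathcal E_L\asymp d^{-1/2}$ if $d\ge(1+\varepsilon)\frac{\ln N}{L+2}$, and $\mathcal E_L\asymp1$ if $d\le(1-\varepsilon)\frac{\ln N}{L+2}$. Here the implied constants may depend on $L$.*

*Proof.* In the first case $t_L((1+\varepsilon)\ell)\ge3^{-L-2}d$. In the second case $t_L((1-\varepsilon/2)\ell)=1$. Apply Theorem 4.6, noting that $d^{-1/2}\le\Psi_L\le2$ always. ∎

For **Q3**, stopping early can lower the noise by at most a constant factor in this model. It can also cost a power of $d$ beyond the critical depth.

**Remark 4.9.** *Whp, $\mathcal E_L\ge cd^{-1/2}$ for all $L$, and $\mathcal E_L\le Cd^{-1/2}$ for all $L\ge\ell^2$. If $d\le\sqrt{\ln N}$ and $L\sim\beta L_*$ for a fixed $\beta>1$, then whp*
$$\mathcal E_L=d^{-\frac12(1-1/\beta)+o(1)}.$$

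*Proof.* For $L\ge\ell^2$, (1) gives $J_L(2\ell)\le4\ln3$, which proves the first part. In the second part $\ell\ge d$, so $\Psi_L(x)\asymp t_L(x)^{-1/2}$ at $x=(1\pm\varepsilon)\ell$. At these points $J_L(x)\sim(1\pm\varepsilon)^2\beta^{-1}\ln d$. Let $\varepsilon\to0$. ∎

## 5. Extension to Clustering Quality

Consider the degree-corrected block model $p_{ij}=(d/N)\,\omega_i\omega_j\mathbf B_{z_iz_j}$ within Definition 3.1. Here $\mathbf B$ is a fixed positive definite $K\times K$ matrix, $c\le\omega_i\le C$, and each cluster has $\Omega(N)$ nodes. Let $K$Means have a constant approximation ratio $\alpha$. Let $\mathcal M$ be the set of mis-clustered nodes of $V_*$ under the best matching of labels.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$. The following hold whp.*

- *(i) For all $L$, $|\mathcal M|\le CN\,\Psi_L((1+\varepsilon)\ell)^2$. In particular, $|\mathcal M|=o(N)$ whenever $L+2\ge(1+\varepsilon)L_*$.*
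- *(ii) Suppose that $\mathcal A\mathbf 1=d\mathbf 1$ and $d=o(\ln N)$. Whenever $L+2\le(1-\varepsilon)L_*$, there is a set $Y\subseteq V_*$ of $N-o(N)$ nodes such that*
$$\min_{a\in\mathbb R}\sum_{i\in Y}(\mathbf u_r(i)-a)^2=o(1)\qquad(1\le r\le K+1).$$

Appendix H gives the proof. In case (ii), every column of $\mathbf F$ is asymptotically orthogonal to each centered cluster indicator scaled to unit length.

## 6. Conclusion

Node-wise correction regularizes a sparse graph once a walk can leave the worst dangling tree with probability above roughly $1/d$. This gives the thresholds $\ln N/(L+2)$ at fixed depth, and the critical depth $3\ln^2N/(4d^2\ln d)$ on sparser graphs. Three issues remain open.

**Row Normalization Below the Threshold.** Theorem 5.1(ii) concerns the embedding before its rows are normalized. We do not prove that normalization cannot recover information from the vanishingly small variations that remain.

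**Bounded Degrees.** We assume $d\to\infty$, and do not identify a critical constant for fixed $d$.

**Strong Heterogeneity.** Remark 4.9 assumes comparable expected degrees. With heavy-tailed degrees, early stopping might gain more than a constant factor.

## Appendix A. Proof of Lemma 3.3

**(a)** Fix $U$ with $|U|=s\le M$. The variable $|\Gamma(U)|$ is independent of $G[U]$. It is a sum of independent indicators with mean at least $(1-o(1))ds$. For small $\delta$, Chernoff's bound gives
$$\mathbb P(|\Gamma(U)|<\delta ds)\le e^{-(1-\eta/4)ds}.$$

By Cayley's formula, the expected number of connected $s$-sets is at most
$$\binom Nss^{s-2}(\kappa d/N)^{s-1}\le N(e\kappa d)^s.$$
If the set must contain a cycle, or must contain a given node, the same count gives $(e\kappa d)^s$.

The expected number of thin $s$-sets is therefore at most $Ne^{-(1-\eta/3)ds}$. The sum over $s\ge(1+\eta)\ell$ is $o(1)$. In the two restricted cases the factor $N$ is absent, and the sum over $s\ge1$ is at most $e^{-d/2}$. Deleting at most $M+1$ nodes affects only the $o(1)$ term, which proves the last assertion of the lemma too.

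**(b)** Let $s:=\lceil12\ell\rceil$, and choose a node and $s$ prospective neighbors. Independently, each of these neighbors has fewer than $d/2$ edges to the unchosen nodes with probability at most $e^{-d/9}$. The union bound is $N(\kappa d)^se^{-ds/9}=o(1)$.

**(c)** Chernoff's bound gives $\mathbb E[\hat d_i^{\,2};i\in Z]\le e^{-2cd}$. Apply Markov's inequality.

**(d)** The expected number of violating $s$-sets is at most
$$\binom Ns\binom{\binom s2}{2s}\Big(\frac{\kappa d}N\Big)^{2s}\le\Big(\frac{Cd^2s}N\Big)^s\le\Big(\frac Cd\Big)^s.$$

**(e)** If $|V_*|<N-N/\sqrt d$, some cut with at least $N/\sqrt d$ nodes on each side has no edge. This has probability at most $2^Ne^{-N\sqrt d/(2\kappa)}$. The degree bound follows from Chernoff's bound. ∎

## Appendix B. Proof of Lemma 4.1

Let $f_i:=d_i1\{d_i>2\kappa d\}$. Then $\boldsymbol\tau^{(L)}\le2\kappa d+\mathbf P^Lf$. By stationarity and Lemma 3.3(c),
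$$\sum_i\hat d_i(\mathbf P^Lf)_i=\sum_i\hat d_if_i\le Ne^{-cd}.$$
So $Z':=Z\cup\{i:(\mathbf P^Lf)_i>1\}$ satisfies $|Z'\cup\Gamma(Z')|\le2Ne^{-cd}$. Outside $Z'$ we have $d/2\le w_i\le Cd$. Any $j\in V_*\setminus(Z'\cup\Gamma(Z'))$ shows that $\rho_L^2\ge c/d$.

Each row of $\mathcal L$ has norm at most $\kappa d/\sqrt N$, so $\mathcal E_L\ge\rho_L/2$.

For the upper bound, let the subscript $Z$ keep only the entries with at least one index in $Z$. On $V_*$, write
$$\mathbf A-\mathcal A=(\mathbf A-\mathcal A)_{Z^c\times Z^c}-\mathcal A_Z+\mathbf A_Z.\tag{3}$$
By (F1), the first term has norm at most $C\sqrt d$. The second has Frobenius norm at most $Cde^{-cd}$. After multiplication by $\mathbf W^{-1/2}$ on both sides, each has norm at most $Cd^{-1/2}$.

The edges of $\mathbf A_Z$ lie inside $Z\cup\Gamma(Z)$, which has at most $N/d^3$ nodes. By Lemma 3.3(d), we can repeatedly remove a node of degree at most $4$ from this graph. Hence $\mathbf A_Z=\mathbf O+\mathbf O^T$, where the $0/1$ matrix $\mathbf O$ has at most four ones per row. By Cauchy–Schwarz,
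$$\|\mathbf W^{-1/2}\mathbf O\mathbf W^{-1/2}\mathbf x\|^2\le4\sum_jx_j^2\sum_{i\sim j}\frac1{w_iw_j}\le4\rho_L^2\|\mathbf x\|^2.$$
Thus $\mathcal E_L\le Cd^{-1/2}+4\rho_L\le C\rho_L$. ∎

## Appendix C. Proof of Lemma 4.2

We may assume $(1+\eta)^2|S|\le n$. Put $a:=(1+\eta)|S|/n<1$.

Choose a path $v=x_1,\dots,x_m$ in $S$ and a neighbor $x_{m+1}\notin S$ of $x_m$. Delete all other edges leaving $S$, and add a second self-loop at $x_1$. Both changes can only increase $T_S$ stochastically.

Call a move from $x_j$ a *path step* unless it enters a side branch. Path steps act by $j\mapsto\max\{j+\xi,1\}$, where the successive $\xi$ are independent and uniform on $\{-1,0,1\}$. Given these steps, the intervening excursions are independent, with laws depending only on the current position.

Before a path step from $x_j$, each branch at $x_j$ is entered $1/3$ times on average. An excursion into a branch with $b$ nodes has mean length $3b$. This is the return-time formula, applied to $b$ loops and $b$ edges. Hence the mean delay is $s_j$, the total number of nodes in the branches at $x_j$.

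Choose $\lambda$ with $\psi'(\lambda)=a$. Let $Q$ give the path steps probabilities $q_\xi=e^{\lambda\xi-\psi(\lambda)}/3$, leaving the excursions unchanged. Let $n_j$ be the $Q$-expected number of path steps from $x_j$ before exit.

Counting net crossings of each path edge gives $q_1n_j-q_{-1}n_{j+1}=1$, with $n_{m+1}=0$. Since $q_1-q_{-1}=a$, backward induction gives $n_j\le1/a$. Therefore
$$\mathrm E^QT_S=\sum_jn_j(1+s_j)\le\frac{|S|}a=\frac n{1+\eta},\qquad\text{so}\qquad Q(T_S\le n)\ge\frac\eta2.$$

The event $\{T_S\le n\}$ depends only on the first $n$ path steps and the excursions before them. The log-likelihood ratio of $Q$ for these steps is
$$nI(a)+\lambda\sum_{i\le n}(\xi_i-a).$$
Its $Q$-variance is $n\lambda^2\psi''(\lambda)\le2nI(a)$, because $I(a)=\int_0^\lambda s\psi''(s)\,ds$ and $\psi''$ decreases. By Chebyshev's inequality, outside an event of $Q$-probability $\eta/4$ the ratio is at most
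$$nI(a)+\sqrt{8nI(a)/\eta}\le(1+\eta)nI(a)+2/\eta^2\le nI((1+\eta)a)+2/\eta^2.$$
Changing the measure back proves the lemma. ∎

## Appendix D. Proof of Lemma 4.3

We start with a fact valid in any finite graph.

**Claim.** *Let $U$ be a component of $\{f\ge a\}$ with $\Gamma(U)\neq\emptyset$, and suppose $\sum_{i\in U}((\mathbf D-\mathbf A)f)_i\le\Phi$. Then the component of $\{f\ge a-2\Phi/|\Gamma(U)|\}$ containing $U$ includes at least half of $\Gamma(U)$.*

*Proof.* The sum equals $\sum(f_i-f_j)$ over edges with $i\in U$ and $j\notin U$. It is therefore at least $\sum_{j\in\Gamma(U)}(a-f_j)$, whose terms are positive. Apply Markov's inequality. ∎

Let $G':=G-R-y$, and mark its degrees and matrices with primes. The set $\mathcal N$ of neighbors of $y$ in $G'$ is independent of $G'$. On $G'$ we have $\mathbf P\le\mathbf P'$ entrywise.

Call $z$ *regular* if $d'_z\ge d/2$ and $z$ lies in no thin set of $G'$. Let $\mathcal F$ be the event that $|\mathcal N|\ge d/2$ and $X_1$ is a regular node of $G'$. For $z\in G'$,
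$$\mathbb P(X_1=z,\ |\mathcal N|\ge d/2\mid G)\le\tfrac2d\,1\{z\in\mathcal N\},\tag{4}$$
and the right side has conditional mean at most $2\kappa/N$ given $G'$. When $|\mathcal N|\ge d/2$, the first step enters $G'$ with probability at least $1-6/d$. Lemma 3.3 and Chernoff's bound now give $\mathbb P(\mathcal F)\ge1-C/d$.

**Returns to a regular node.** Define the symmetric function
$$g_z(x):=\sum_{u<H}\mathbf P'^u(z,x)/\hat d'_x.$$
Then $\sum_xg_z(x)\le H$, and telescoping gives $(\mathbf D'-\mathbf A')g_z\le1_{\{z\}}$.

Let $z$ be regular and $a_0:=g_z(z)$. Let $U_j$ be the component of $\{g_z\ge a_j\}$ containing $z$. While $|U_j|\le M$, put $a_{j+1}:=a_j-2/|\Gamma(U_j)|$, with $\Gamma$ taken in $G'$.

These sets are not thin. The Claim gives $|U_j|\ge(\delta d/2)^j$, and hence $a_j-a_{j+1}\le(2/(\delta d))^{j+1}$. Once $|U_j|>M$, we have $a_j\le H/M$. Thus
$$g_z(z)\le4/(\delta d)+H/M\le C/d.$$

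**Avoiding $R\cup\{y\}$.** Let $e_x$ count the neighbors of $x$ in $R$. From $z$, the walk enters $R\cup\{y\}$ within $H$ steps with probability at most $\sum_xg_z(x)(e_x+1\{x\in\mathcal N\})$. Multiply by (4), sum over regular $z$, and average over $\mathcal N$. The result is at most
$$2\kappa\Big(\frac{HM^2}N+\frac{\kappa dH}N+\max_{z\text{ regular}}g_z(z)\Big)\le\frac Cd.$$

**The degree at time $s$.** If $d'_x<d/2\le d'_z$, reversibility gives $\mathbf P'^{s-1}(z,x)\le\mathbf P'^{s-1}(x,z)$. So the probability that $\mathcal F$ holds, the walk stays in $G'$, and $d_{X_s}<d/2$ is at most
$$\frac{2\kappa}N\,\mathbb E|\{x:d_x'<d/2\}|\le e^{-cd}.\qquad∎$$

## Appendix E. Proof of Theorem 4.4

Choose $\eta$ with $(1+\eta)^4=1+\varepsilon$, and let $\mathcal G$ be the event in Lemma 3.3. Write $J:=J_L((1+\varepsilon)\ell)$.

Since $\tau_v^{(L)}\ge1$, we may assume $de^{-J}\ge1$, which forces $L+2\ge\ell$. We may also assume $L\le H$. Indeed, $J_H((1+\varepsilon)\ell)=o(1)$, and the smallest correction is nondecreasing in $L$.

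**Step 1: leaving any small set.** We show that on $\mathcal G$, whenever $v\in R\subset V_*$ and $|R|\le M$,
$$\Pr\nolimits_v(T_R\le L-1)\ge p:=\tfrac\eta8e^{-2/\eta^2}e^{-J}.\tag{5}$$
Let $h_i:=\mathrm E_iT_R$. It vanishes outside $R$, and $((\mathbf D-\mathbf A)h)_i=\hat d_i$ on $R$.

Let $U\subseteq R$ be connected and not thin. Then $|U|\le|\Gamma(U)|$, and Lemma 3.3(d, e) gives
$$\sum_{i\in U}\hat d_i\le|U|+4|U\cup\Gamma(U)|\le9|\Gamma(U)|.$$
If such a $U$ is a component of a level set of $h$, the Claim in Appendix D applies. Lowering the level by $18$ then multiplies its size by at least $\delta d/2$.

Let $r$ be the least integer with $(\delta d/2)^r>M$, and put $\Lambda:=18r+1$. Since $\ln N=\ell d$, we have $r\le14+\ln\ell$.

Suppose a component of $\{h\ge\Lambda\}$ contains a cycle or has at least $(1+\eta)\ell$ nodes. By Lemma 3.3(a), no superset of it is thin. Lowering the level $r$ times produces more than $M$ nodes in $\{h\ge1\}=R$, which is impossible. So each component of $\{h\ge\Lambda\}$ is a tree with fewer than $(1+\eta)\ell$ nodes.

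For large $\ell_0$, the integer $n:=L-1-2\Lambda$ is at least $(L+2)/(1+\eta)$. Hence $nI((1+\eta)^3\ell/n)\le J$. By Lemma 4.2, the walk reaches $\{h<\Lambda\}$ within $n$ steps with probability at least $2p$. By Markov's inequality, it then leaves $R$ within $2\Lambda$ steps with probability at least $1/2$. This proves (5).

**Step 2: many walks.** Fix $v\in V$ and $L$. Run $\nu:=\lceil\ln^3N\rceil$ walks of length $L$ from $v$, independent given $G$, one after another. Reveal the edges at a node when it is first visited.

Let $R_j$ be the set visited by the first $j$ walks, with $R_0:=\{v\}$. Then $|R_j|\le M$. Given the history, the pairs not touching $R_j$ retain their original law.

Call stage $j$ *sound* if the following hold:

- inequality (5) holds for $R_j$;
- at most $M^2$ edges touch $R_j$;
- no node outside $R_j$ has three or more neighbors in it.

Soundness is determined by the history. On $\mathcal G\cap\{v\in V_*\}$, the first two conditions always hold. Each newly revealed node is adjacent to a given unrevealed node with conditional probability at most $\kappa d/N$. So the third condition ever fails with probability at most $NM^3(\kappa d/N)^3\le N^{-3/2}$.

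Say that a walk *succeeds* if $d_{X_L}\ge d/2$. After a sound stage $j$, the next walk leaves $R_j$ by time $L-1$ with probability at least $p$, using only revealed edges. Apply Lemma 4.3 at the exit node, with $s=L-T_{R_j}$. The walk therefore succeeds with conditional probability at least $p/2$.

Thus the number of walks that succeed or follow an unsound stage dominates $\mathrm{Bin}(\nu,p/2)$. Since $\nu p\ge c\ln^2N$, Chernoff's bound gives
$$\mathbb P(\mathcal G,\ v\in V_*,\ \text{fewer than }\nu p/4\text{ successes})\le2N^{-3/2}.$$

Let $q:=\Pr_v(d_{X_L}\ge d/2)$. Given any $G$ with $q<p/8$, Markov's inequality gives fewer than $\nu p/4$ successes with probability at least $1/2$. Hence
$$\mathbb P(\mathcal G,\ v\in V_*,\ q<p/8)\le4N^{-3/2}.$$
Take a union bound over $v$ and $L\le H$, and use $\tau_v^{(L)}\ge qd/2$. ∎

## Appendix F. Proof of Lemma 4.5

**Existence.** Fix a set $V_1$ of $\Omega(N)$, but at most $N/2$, nodes whose row sums in $\mathcal A$ are at most $(1+\eta/2)d$. Put $s:=m+b$. Let $\Xi$ count the $(m,b)$-brooms inside $V_1$ with $x_{m+1}\notin V_1$. Since $b!\le d^s$,
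$$\mathbb E\Xi\ge\frac{(|V_1|/2)^s}{b!}\cdot\frac N2\Big(\frac d{\kappa N}\Big)^se^{-(1+3\eta/4)ds}\ge Ne^{-(1+\eta)ds}\ge N^{\eta^2}.$$

These brooms are components of $G[V_1]$, so distinct ones are disjoint and non-adjacent. For two disjoint node sets, the broom events share only the $s^2$ non-edges between the sets. Their joint probability is therefore $1+O(s^2d/N)$ times the product of their probabilities. By Chebyshev's inequality, $\Xi\ge\frac34\mathbb E\Xi$ with probability at least $1-C/d$.

**The attachment node.** Condition on one broom $R$ and its attachment node $y=x_{m+1}$. Use the notation of Appendix D. On $G'$, let
$$f_x:=d'_x1\{d_x'>2\kappa d\},\qquad f^*:=\sup_u\mathbf P'^uf.$$
By Cauchy–Schwarz, (F2) and Chernoff's bound,
$$\mathbb E\sum_{z\in\mathcal N}f^*_z\le\frac{\kappa d}N\Big(CN\,\mathbb E\sum_x\hat d_x'f_x^2\Big)^{1/2}\le e^{-cd}.$$

With conditional probability at least $1-C/d$, all of the following hold.

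- We have $d_y\le2\kappa d$ and $\sum_{z\in\mathcal N}f_z^*\le1$.
- Given $G$, the walk from $y$ returns to $y$ within $H$ steps with probability at most $1/2$. This follows from Lemma 4.3 and Markov's inequality.
- We have $y\in V_*$. Indeed, the cut bound of Appendix A gives $G'$ a component with more than $N/2$ nodes, which $\mathcal N$ misses with probability at most $e^{-d/(2\kappa)}$.

Call such a broom *good*. By Markov's inequality, with probability at least $1-C/d$, at most $\mathbb E\Xi/4$ brooms are not good. This leaves at least $N^{\eta^2}/2$ good ones.

For a good broom, extend $f$ by zero to $R\cup\{y\}$. Then $d_x\le2\kappa d+1+f_x$ for every $x$. The expected number of visits to $y$ by time $H$ is at most $2$. Decomposing at the last such visit gives, for $u\le H$,
$$\tau_y^{(u)}\le2\kappa d+1+2\sum_{z\in\mathcal N}f^*_z\le3\kappa d.$$
The strong Markov property now yields, for $v\in R$ and $L\le H$,
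$$\tau_v^{(L)}\le b+1+3\kappa d\,\Pr\nolimits_v(T_R\le L).$$

**The escape probability.** Let $\phi(x_j):=\cosh(\lambda(j-1))$, and let $\phi:=1$ on the leaves. Then $\mathbf P\phi\le e^{\psi(\lambda)}\phi$ on $R$. Optional stopping gives
$$\Pr\nolimits_{x_j}(T_R\le L)\le e^{L\psi(\lambda)}\frac{\cosh(\lambda(j-1))}{\cosh(\lambda m)}\le2e^{(L+2)\psi(\lambda)-\lambda(m+1-j)}.$$
The leaves satisfy the bound for $j=1$. Optimizing over $\lambda\ge0$ finishes the proof. ∎

## Appendix G. Proof of Theorem 4.6

By Lemma 4.1, it suffices to bound $\rho_L$. Since $w_j\ge d_j\ge1$, we have $\rho_L\le1$ and
$$\rho_L^2\le\frac2d+\max_j\sum_{i\sim j,\ d_i<d/2}\frac1{w_iw_j}.\tag{6}$$
By Lemma 3.3(b), the last sum has at most $\min\{12\ell,d_j\}$ terms.

**Upper bound for $\ell\ge\ell_0$.** Put $t:=t_L((1+\varepsilon)\ell)$. By Theorem 4.4, all weights are at least $ct$. The sum in (6) is then at most $C\min\{\ell/t^2,1/t\}$, as required.

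**Upper bound for $\ell<\ell_0$.** If $(1+\varepsilon)\ell>L+2$, then $\Psi_L((1+\varepsilon)\ell)\ge1\ge\rho_L$. Otherwise
$$m:=\max\{1,\lceil(1+\varepsilon)\ell\rceil-1\}\le L+1.$$
Use Lemma 3.3 with $\eta=\varepsilon$, and call a node *heavy* if its degree is at least $\delta d$. A connected set of $m+1$ nodes is not thin, so it contains a heavy node. Hence every node of $V_*$ is within distance $m$ of the heavy set. Also, every edge of $V_*$ has an endpoint within distance $m-1$ of it.

A closed neighborhood contains at most $12\ell_0+1$ non-heavy nodes. So, with probability at least $1/(12\ell_0+2)$, a step reduces the distance to the heavy set, or keeps it at zero.

For $L=m-1$, every edge therefore has an endpoint with $\tau^{(L)}\ge cd$. For $L=m$ this holds at every node, and it persists for larger $L$ by monotonicity. Thus $w_iw_j\ge cd$ on all edges, and (6) gives $\rho_L^2\le C/d$.

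**Lower bound.** Put $x:=(1-\varepsilon)\ell$ and $t:=t_L(x)$.

(**Case 1**) Either $L>H$, or both $\ell\le4/\varepsilon$ and $x\le L+2$. By (1), $J_L(x)\le C$. Thus $\Psi_L(x)\le Cd^{-1/2}\le C\rho_L$.

(**Case 2**) $\ell\le4/\varepsilon$ and $x>L+2$. There are boundedly many such $L$. For each, Lemma 4.5 supplies an $(L+1,1)$-broom. Its leaf and $x_1$ see only degrees at most $2$ within distance $L$. Hence $\rho_L\ge1/(2+2\theta)$, while $\Psi_L(x)\le2$.

(**Case 3**) $\ell>4/\varepsilon$ and $L\le H$. Let $m:=\lceil x\rceil$, and let $b$ be the largest power of two not exceeding $\min\{\varepsilon\ell/4,t,d\}$. Then $m+b\le(1-\varepsilon/2)\ell$ and $b\ge c\min\{x,t\}$.

Only $O(\ln d)$ values of $b$ occur as $L$ varies, so whp Lemma 4.5 holds for all of them. In a resulting broom, $x_1$ and its $b$ leaves have weights at most $Ct$. Therefore $\rho_L\ge c\sqrt b/t$. Together with $\rho_L\ge cd^{-1/2}$, this proves the lower bound. ∎

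## Appendix H. Proof of Theorem 5.1

**(i)** The matrix $\mathcal L$ is positive semidefinite of rank at most $K$. Let $\hat{\mathbf L}:=\sum_{r\le K+1}\lambda_r\mathbf u_r\mathbf u_r^T$. Its rows are the images of the rows of $\mathbf F$ under a linear isometry. Weyl's inequality gives $\|\hat{\mathbf L}-\mathbf L_\tau\|\le\mathcal E_L$, so
$$\|\hat{\mathbf L}-\mathcal L\|_F^2\le4(2K+1)\mathcal E_L^2.$$

Row $i$ of $\mathcal L$ equals $(d/N)\omega_iw_i^{-1/2}\mathbf b_{z_i}$, where $\mathbf b_r:=(\mathbf B_{rz_j}\omega_jw_j^{-1/2})_{j\in V_*}$. The Gram matrix of the $\mathbf b_r$ is $\mathbf B\operatorname{diag}(\sigma_r)\mathbf B$, with $\sigma_r:=\sum_{j\in V_*:z_j=r}\omega_j^2/w_j$. By Lemma 4.1, $\sigma_r\asymp N/d$.

Hence the unit vectors $\mathbf o_r:=\mathbf b_r/\|\mathbf b_r\|$ are separated by a constant $\gamma>0$. Also, all but $Ne^{-cd}$ rows of $\mathcal L$ have squared norm at least $c/N$.

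Let $\mathbf y_i$ be the normalized rows of $\hat{\mathbf L}$. Using $\big\|\frac{\mathbf a}{\|\mathbf a\|}-\frac{\mathbf b}{\|\mathbf b\|}\big\|\le2\frac{\|\mathbf a-\mathbf b\|}{\|\mathbf b\|}$ and $\mathcal E_L^2\ge c/d$, we get
$$\Delta:=\sum_i\|\mathbf y_i-\mathbf o_{z_i}\|^2\le CN\mathcal E_L^2.$$

If $\mathbf c_i$ is the center assigned to $i$, then $\sum_i\|\mathbf c_i-\mathbf o_{z_i}\|^2\le2(1+\alpha)\Delta$. So all but $C\Delta$ nodes satisfy $\|\mathbf c_i-\mathbf o_{z_i}\|<\gamma/2$.

If every cluster contains such a node, the $K$ centers match the $\mathbf o_r$ bijectively, and all these nodes are correctly clustered. Otherwise $\Delta\ge cN$. In both cases $|\mathcal M|\le C\Delta$. Apply Theorem 4.6 and Remark 4.7.

**(ii)** Here $\ell\to\infty$ and $L\le L_*\le\ell^2\le H$. Put $\eta:=\varepsilon/4$. Apply Lemma 4.5 with parameter $\eta/2$, with $b=1$, and with $m=\lfloor(1-\eta/2)\ell\rfloor-1$.

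Let $n:=\lfloor\eta\ell/4\rfloor$. By (2), the nodes $x_1,\dots,x_n$ of each broom have weights at most $2(1+\theta)+o(1)$. So the vector $\mathbf W^{1/2}1_{\{x_1,\dots,x_n\}}$ has Rayleigh quotient at least $1/(1+\theta)-o(1)$. These vectors have disjoint, non-adjacent supports, which gives
$$\lambda_{K+1}\ge\frac1{1+\theta}-o(1).\tag{7}$$

The kernel $\mathbf P$ fixes constants and contracts $L^2(\hat d)$. The second sum below has expectation $O(Nd^2)$, so whp, for all $L$,
$$\sum_i\hat d_i(\tau_i^{(L)}-d)^2\le\sum_i\hat d_i(d_i-d)^2\le Nd^{9/4}.$$
Therefore the set
$$Y:=\{i\in V_*\setminus(Z\cup\Gamma(Z)):\ |w_i-(1+\theta)d|\le d^{3/4}\}$$
has $N-o(N)$ nodes.

Extend matrices and vectors by zero outside $V_*$. Let $\boldsymbol\Pi$ be the coordinate projection onto $Y$, and put $\mathcal L_0:=\mathcal A/((1+\theta)d)$. The last term of (3) vanishes on rows in $Y$, so
$$\|\boldsymbol\Pi(\mathbf L_\tau-\mathcal L)\|\le Cd^{-1/2}.$$

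On $Y\times Y$, the entries of $\mathcal L$ and $\mathcal L_0$ differ by $o(1/N)$. Outside $Y\times Y$, both matrices have Frobenius norm $o(1)$. For $\mathcal L$, this follows from $\sum_{V_*}1/w_i=O(N/d)$ and $\sum_{V_*\setminus Y}1/w_i=o(N/d)$.

Consequently $\|\boldsymbol\Pi\mathbf L_\tau-\mathcal L_0\boldsymbol\Pi\|=o(1)$, and so
$$\|(\lambda_r\mathbf I-\mathcal L_0)\boldsymbol\Pi\mathbf u_r\|=o(1).$$
The matrix $\mathcal A/d-\mathbf 1\mathbf 1^T/(\kappa N)$ is symmetric and nonnegative, with row sums $1-1/\kappa$. So $\mathcal L_0$ has norm at most $(1-1/\kappa)/(1+\theta)$ on its invariant subspace $\mathbf 1^\perp$. By (7), the component of $\boldsymbol\Pi\mathbf u_r$ in $\mathbf 1^\perp$ has norm $o(1)$ for every $r\le K+1$. ∎
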